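# A SHORT CONVERGENCE PROOF FOR THE NEWTON-BASED MATRIX SPLITTING METHOD FOR ABSOLUTE VALUE EQUATIONS WITH A LIPSCHITZ NONLINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Wu and Xie proved that their Newton-based matrix splitting method for $Ax-B|x|+f(x)=b$ converges globally when $f$ is $L$-Lipschitz and $\|(M+\Omega)^{-1}\|(\|N+\Omega\|+\|B\|+L)<1$, where $A=M-N$ and $\Omega$ is a shift matrix. We give a simpler proof under the same assumptions. Two one-line estimates show that a step of the method is a contraction in the norm $\max\{\|x\|,\|y\|/L\}$. Unique solvability, global convergence and an explicit linear rate follow together, and no eigenvalue is computed.

**Keywords** Absolute value equation, Lipschitz nonlinear term, matrix splitting, weighted maximum norm, global convergence.

**MSC(2010)** 65H10, 90C30.

## 1. Introduction

This note concerns the equation

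$$Ax-B|x|+f(x)=b, \tag{1.1}$$

with data $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R^n$. Following [8], we call it the generalized absolute value equation with nonlinear term (NGAVE). For $f=0$ it is the generalized absolute value equation (GAVE) studied by Rohn [11],

$$Ax-B|x|=b, \tag{1.2}$$

and if also $B=I$ it is the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.3}$$

which is closely related to the linear complementarity problem [10].

Mangasarian [9] solved (1.3) by a generalized Newton method, whose coefficient matrix depends on the current iterate. For (1.2), Wang, Cao and Chen [12] used a fixed matrix $A+\Omega$ instead. Zhou, Wu and Li [13] added a splitting $A=M-N$ and obtained

$$(M+\Omega)x^{(k+1)}=(N+\Omega)x^{(k)}+B|x^{(k)}|+b. \tag{1.4}$$

In another direction, Ke [3] treated (1.3) with a relaxed auxiliary variable:

$$x^{(k+1)}=A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|. \tag{1.5}$$

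Ma, Wu and Xie [8] combined (1.4) and (1.5) into a method for (1.1), in which the auxiliary variable approximates $f(x)$. Their main result [8, Theorem 4.1] states that the method converges if $f$ is $L$-Lipschitz and

$$\|(M+\Omega)^{-1}\|\,(\|N+\Omega\|+\|B\|+L)<1. \tag{1.6}$$

Their proof starts from a solution, whose existence is the subject of a separate contraction argument [8, Theorem 2.1]. It bounds the two errors by powers of a $2\times2$ matrix $W$ and computes the characteristic polynomial of $W$. It then verifies the two inequalities of a root criterion for real quadratics and concludes that $W^k\to0$.

We know of no other proof of this theorem. The closest analyses, by Li and Chen [5], Li, Chen and Han [6], and Liu, Luo and Chen [7], concern two-variable iterations for (1.2) and (1.3). They obtain the existence of a solution from the iteration itself, as we do. However, they also use a comparison matrix and the root criterion, and they need further arguments for the Cauchy property and for uniqueness.

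Our proof uses the contraction principle once, and needs no comparison matrix, root criterion or separate solvability theorem. The observation is that $y$ approximates $f(x)$ and should therefore be measured in units of $L$. With this scaling, the left side of (1.6) is a Lipschitz constant for the update of $x$. The update of $y$ merely averages this constant with $1$.

The tool is classical. Weighted block maximum norms, and the fact that a Gauss–Seidel sweep preserves contractivity in them, are treated by Bertsekas and Tsitsiklis [2, Section 3.1]. A different weighted norm on pairs was used for (1.3) by Ke and Ma [4]. Our contribution is the choice of norm for this method and the short proof that results.

Section 2 records the assumption on $f$ and the two elementary facts that we use. Section 3 recalls the method, and Section 4 proves the theorem. Section 5 gives a scalar example on sharpness, and Section 6 concludes.

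Throughout, $|x|$ is the componentwise absolute value, $\|\cdot\|$ without a subscript is the Euclidean norm or the matrix norm it induces, and $\rho(\cdot)$ is the spectral radius.

## 2. Preliminaries on unique solvability

The assumption on the nonlinear term is that of [8].

**Assumption 2.1.** *There is $L>0$ such that $\|f(x)-f(u)\|\leqslant L\|x-u\|$ for all $x,u\in\mathbb R^n$.*

Squaring and summing the scalar inequalities $\big||x_i|-|u_i|\big|\leqslant|x_i-u_i|$ gives

$$\big\||x|-|u|\big\|\leqslant\|x-u\|. \tag{2.1}$$

Existence and uniqueness will come from Banach's principle [1], whose usual proof we include for completeness.

**Lemma 2.1.** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^m$ and let $0\leqslant\kappa<1$. Suppose that $T:\mathbb R^m\to\mathbb R^m$ satisfies $\|Tz-Tz'\|_*\leqslant\kappa\|z-z'\|_*$ for all $z,z'$. Then $T$ has exactly one fixed point $z^*$, and $\|T^kz-z^*\|_*\leqslant\kappa^k\|z-z^*\|_*$ for all $z$ and $k$.*

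**Proof.** The increments $\|T^{k+1}0-T^k0\|_*\leqslant\kappa^k\|T0\|_*$ are summable, so $T^k0$ has a limit $z^*$, which is fixed by continuity. The estimate follows by induction. Applied to any fixed point $z$, it gives $z=z^*$. □

## 3. The iterative method

**Algorithm 3.1** (Ma, Wu and Xie [8]).

Step 1. Choose a splitting $A=M-N$, a matrix $\Omega$ with $M+\Omega$ nonsingular, a number $\alpha>0$, and vectors $x^{(0)},y^{(0)}\in\mathbb R^n$.

Step 2. For $k=0,1,2,\dots$, set $(x^{(k+1)},y^{(k+1)})=T(x^{(k)},y^{(k)})$, where $T(x,y)=(x^+,y^+)$ is defined by

$$\begin{cases}x^+=(M+\Omega)^{-1}\big((N+\Omega)x+B|x|-y+b\big),\\[1mm] y^+=\dfrac{f(x^+)+\alpha y}{1+\alpha}.\end{cases} \tag{3.1}$$

In [8] the iteration is stopped once the relative residual of (1.1) falls below a tolerance. Convergence refers, as usual, to the infinite sequence. The Jacobi, Gauss–Seidel, SOR and AOR variants in [8] are particular choices of $M$ and $N$.

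## 4. Global convergence

The following statement contains [8, Theorem 4.1], with the same hypotheses.

**Theorem 4.1.** *Let $A=M-N$, let $M+\Omega$ be nonsingular, let $\alpha>0$, and let Assumption 2.1 hold. Put $\beta=\|(M+\Omega)^{-1}\|$, $\gamma=\|N+\Omega\|$ and $\delta=\|B\|$, and suppose that*

$$q:=\beta(\gamma+\delta+L)<1.$$

*Then NGAVE (1.1) has exactly one solution $x^*$, and Algorithm 3.1 converges to $(x^*,f(x^*))$ from every starting pair. More precisely, with $\kappa=\dfrac{q+\alpha}{1+\alpha}<1$,*

$$\max\Big\{\|x^{(k)}-x^*\|,\frac{\|y^{(k)}-f(x^*)\|}{L}\Big\}\leqslant\kappa^k\max\Big\{\|x^{(0)}-x^*\|,\frac{\|y^{(0)}-f(x^*)\|}{L}\Big\}.$$

**Proof.** Give $\mathbb R^n\times\mathbb R^n$ the norm $\max\{\|x\|,\|y\|/L\}$. If $(x,y)$ and $(u,v)$ are at distance $d$, then $\|x-u\|\leqslant d$ and $\|y-v\|\leqslant Ld$. By (3.1), (2.1) and Assumption 2.1, their images under $T$ satisfy

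$$\|x^+-u^+\|\leqslant\beta(\gamma d+\delta d+Ld)=qd, \tag{4.1}$$

$$\|y^+-v^+\|\leqslant\frac{L\,qd+\alpha\,Ld}{1+\alpha}=L\kappa d. \tag{4.2}$$

Since $q\leqslant\kappa<1$, the map $T$ is a contraction with constant $\kappa$.

By (3.1), a pair $(x,y)$ is fixed by $T$ exactly when $Ax=B|x|-y+b$ and $y=f(x)$, that is, when $x$ solves (1.1) and $y=f(x)$. Lemma 2.1 now gives all the assertions. □

**Remark 4.1.** The proof holds word for word for $\alpha=0$. It also holds for any norm on $\mathbb R^n$ that satisfies (2.1), such as an $\ell^p$ norm, provided $L,\beta,\gamma,\delta$ are measured in that norm.

The proof of the theorem is complete, and the rest of the paper is supplementary. Although [8, Theorem 4.1] states no rate, its proof bounds the errors by powers of

$$W=\begin{pmatrix}\beta(\gamma+\delta)&\beta\\[1mm] \dfrac{L\beta(\gamma+\delta)}{1+\alpha}&\dfrac{L\beta+\alpha}{1+\alpha}\end{pmatrix}.$$

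This information is not lost in our approach. It is recovered by the standard device of taking the weights from a positive eigenvector [2, Section 2.6].

**Proposition 4.1.** *Under the hypotheses of Theorem 4.1, there is $t>L$ such that $W(1,t)^T=\rho(W)(1,t)^T$ and $T$ is a contraction with constant $\rho(W)\leqslant\kappa$ in the norm $\max\{\|x\|,\|y\|/t\}$.*

**Proof.** For $t>0$ put

$$p(t)=\beta(\gamma+\delta+t),\qquad s(t)=\frac{Lp(t)/t+\alpha}{1+\alpha}.$$

In the norm $\max\{\|x\|,\|y\|/t\}$, the estimates (4.1) and (4.2) become $\|x^+-u^+\|\leqslant p(t)d$ and $\|y^+-v^+\|\leqslant t\,s(t)d$. The continuous function $p$ increases to infinity, the continuous function $s$ is nonincreasing, and $p(L)=q<\kappa=s(L)$. Hence $p(t)=s(t)=:r\leqslant\kappa$ for some $t>L$, and $r$ is a contraction constant for $T$.

For this $t$ we have $W(1,t)^T=(p(t),t\,s(t))^T=r(1,t)^T$. So $r$ is an eigenvalue of $W$. Since $W$ is nonnegative, $r$ is also the operator norm of $W$ for the norm $\max\{|\xi_1|,|\xi_2|/t\}$ on $\mathbb R^2$. Therefore $r=\rho(W)$. □

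## 5. A scalar example

The following example shows that neither the condition $q<1$ nor the rate $\rho(W)$ can be improved using only the constants $\alpha,\beta,\gamma,\delta,L$.

**Example 5.1.** Given $\alpha,\beta,L>0$ and $\gamma,\delta\geqslant0$, take $n=1$ and

$$M=1/\beta,\quad N=\gamma,\quad \Omega=0,\quad B=\delta,\quad b=1,\quad f(x)=1-Lx.$$

Equation (1.1) reads $(1/\beta-\gamma-L)x=\delta|x|$. Write $w=1-y$. For $x,w\geqslant0$, the step (3.1) is exactly $(x^+,w^+)^T=W(x,w)^T$, so the iterates stay in this quadrant.

(1) If $q<1$, the solution is $x^*=0$. Starting from $(x,w)=(1,t)$, with $t$ as in Proposition 4.1, gives $x^{(k)}=\rho(W)^k$.

(2) If $q=1$, every $x\geqslant0$ is a solution, so uniqueness fails.

(3) If $q>1$, then $q>\kappa>1$, where again $\kappa=(q+\alpha)/(1+\alpha)$. Thus $W(1,L)^T=(q,L\kappa)^T\geqslant\kappa(1,L)^T$ componentwise. Starting from $(x,w)=(1,L)$ gives $x^{(k)}\geqslant\kappa^k\to\infty$.

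This is a worst-case statement. For a particular problem the method may well converge when $q\geqslant1$, as the experiments in [8, Section 5] indicate.

## 6. Conclusions

For an $L$-Lipschitz nonlinear term and under condition (1.6), a step of the method of Ma, Wu and Xie is a contraction in the norm $\max\{\|x\|,\|y\|/L\}$, for every $\alpha>0$. This fact, which is the content of (4.1) and (4.2), proves their convergence theorem together with unique solvability and a linear error bound.
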